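# Two Models per Nat: Recovering a Text from Its Log-Likelihoods under Random Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model map represents language models by their log-likelihoods on a common set of texts. We ask whether publishing these numbers reveals the texts. Suppose that the tokens of a text are i.i.d. over a fixed vocabulary, with total entropy $H$ nats, and that the next-token distributions of $K$ models are drawn independently, for every model and context, from a fixed regular law. We prove a sharp computational threshold at $K=2H$. Above it, the text can be recovered from its $K$ log-likelihoods in polynomial time. At $K=2cH$ with $0<c<1$, the text is still uniquely determined, but the optimal number of model queries is $\exp\{(1-c+c\log c+o(1))H\}$. We also give an attack on arbitrary models whose logits carry independent Gaussian noise. It requires samples from the text source, and its constant is optimal.

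## 1 Introduction

Large collections of language models are now compared through their likelihoods. Oyama et al. (2025a) evaluate $K=1{,}018$ models on $10{,}000$ texts and use each row of the resulting matrix as the coordinates of a model. They also observe that a model's scores are inflated when it has been trained on the evaluation texts. An obvious remedy is to publish the matrix and keep the texts private.

This raises a question about the columns. A column contains $K$ numbers, each a sum over all the tokens of one text. Can someone who is able to run the models recover that text?

We answer this question for random models. The outcome depends on how $K$ compares with twice the entropy of the text (Table 1), and the threshold does not depend on how close the models are to one another.

| Number of models | Text determined? | Cost of recovery |
|---|---|---|
| $K\sim2cH$, $0<c<1$ | Yes | $\exp\{(1-c+c\log c+o(1))H\}$ queries |
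| $K\sim2cH$, $c>1$ | Yes | Polynomial time |

*Table 1: Recovery from exact log-likelihoods, for i.i.d. tokens and the independent models of Section 3.*

The attack extends to models that differ systematically. We allow arbitrary base models and add independent Gaussian noise to their logits. For i.i.d. tokens, recovery takes polynomial time once $\rho d$ exceeds $2H$ by a fixed factor. Here $d$ is the number of released dimensions, and $\rho$ measures the share of the map's variance due to this noise. The attacker needs a bound on the spread of the released vectors, but no access to the base models.

Earlier recovery guarantees use predictions chosen by the attacker (Aggarwal et al., 2021) or a hidden state for every position (Nikolaou et al., 2025). We use one number from each model, and the attacker chooses none of the models. Our arguments build on sequential decoding and sparse superposition codes (see Appendix A).

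Section 2 defines the problem, Section 3 gives the threshold, and Section 4 treats arbitrary base models and general text sources. The proofs are in Appendices B and C.

## 2 Reading the Log-Likelihood Matrix by Columns

### 2.1 Autoregressive language models

Let $\mathcal V$ be a vocabulary of size $V\ge2$. A text is $x=(y_1,\dots,y_n)\in\mathcal V^n$, and $y^t$ denotes its first $t$ tokens. For models $p_1,\dots,p_K$, put
$$
\ell_i(x)=\sum_{t=1}^n\log p_i(y_t\mid y^{t-1}),\qquad \ell(x)=(\ell_1(x),\dots,\ell_K(x))^\top .
$$
Thus $\ell(x)$ is a column of the log-likelihood matrix. The corresponding column of the double-centered matrix of Oyama et al. (2025a) is $P(\ell(x)-\bar\ell)$, where $P=I-\mathbf 1\mathbf 1^\top/K$ and $\bar\ell$ is the vector of mean log-likelihoods.

### 2.2 Recovery problem

A text $x$ is drawn from a source $p_0$, independently of the models. The attacker receives a vector $z$, which is $\ell(x)$ or a processed version of it.

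A *query* submits a string and returns the next-token distributions of all $K$ models at every prefix of that string. It corresponds to one forward pass per model. Real arithmetic has unit cost, and our lower bounds allow unlimited computation between queries. Probabilities refer to the text, the models, any added noise, and the attacker's randomness.

### 2.3 Information per token

A heuristic explains the threshold. Suppose that each token adds an independent fluctuation of variance $\sigma^2$ to each log-likelihood. The first token contributes a vector of squared length about $K\sigma^2$, while the rest of the text acts as noise of variance $n\sigma^2$ per coordinate. The column therefore carries about $K/(2n)$ nats of evidence for each early token. A search from left to right stays small if this exceeds the entropy per token, $H/n$.

## 3 Threshold for Independent Language Models

### 3.1 Setting

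The tokens of $x$ are i.i.d. from a distribution $\pi$ with positive entries and entropy $h$. We write $H=nh$.

The vectors $p_i(\cdot\mid u)$, over all models $i$ and prefixes $u$, are i.i.d. from a law $\Pi$ on the simplex. We assume that $\Pi$ is *regular*: it has a density, and each $\log p(y)$ has a bounded density and a moment generating function that is finite near zero. An example, for any $\lambda>0$, is
$$
p(y)\propto\pi(y)e^{\lambda g(y)},\qquad g\sim N(0,I_V).\tag{1}
$$
Let $\alpha_y$ and $\sigma_y^2$ be the mean and variance of $\log p(y)$, and put $\sigma^2=\sum_y\pi(y)\sigma_y^2$. The objects $\mathcal V,\pi,\Pi$ are fixed and known to the attacker, and $n\to\infty$.

### 3.2 Cost of recovery

Few models are needed to determine the text, even at fixed precision.

**Proposition 1.** *In the setting of Section 3.1, $\ell$ is almost surely injective for every $K\ge1$. Moreover, there is a constant $\delta_0>0$ such that, if $K\ge3n\log V/\log n$, then with probability tending to one no text $x'\ne x$ satisfies $\|\ell(x')-\ell(x)\|_\infty\le\delta_0$.*

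Finding the text efficiently requires more models.

**Theorem 1.** *In the setting of Section 3.1, let $z=\ell(x)$ and $K/(2H)\to c\in(0,\infty)$.*

1. *If $c>1$, a polynomial-time attacker recovers $x$ with probability tending to one.*
2. *If $c<1$, let $E(c)=1-c+c\log c$ and fix $0<\delta<E(c)$. Some attacker running in time $e^{(E(c)+\delta)H}$ recovers $x$ with probability tending to one. Every attacker making at most $e^{(E(c)-\delta)H}$ queries succeeds with probability tending to zero.*

The lower bound also applies to rounded or centered values, since the attacker could compute these from $\ell(x)$.

### 3.3 Adding noise to the matrix

The lower bound protects initial segments of the text as well, and it improves when the publisher adds noise.

**Theorem 2.** *In the setting of Section 3.1, let $K/(2H)\to c\in(0,\infty)$ and $z=\ell(x)+\eta$, where $\eta\sim N(0,\beta n\sigma^2I)$ is independent and $\beta\ge0$ is fixed. Fix $a\in(0,1)$ and suppose that*
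$$
0<\delta<E:=a+c\log\Bigl(1-\frac a{1+\beta}\Bigr).
$$
*Every attacker making at most $e^{(E-\delta)H}$ queries outputs the first $\lfloor an\rfloor$ tokens correctly with probability tending to zero.*

If $c<1+\beta$, then $E>0$ for all small $a$. In that case, recovering any initial segment of linear length takes exponentially many queries. The choice $\beta=0$, $a=1-c$ gives the lower bound in Theorem 1.

## 4 Recovering Texts with Arbitrary Base Models

### 4.1 Perturbed models

Let $r_1,\dots,r_K$ be any autoregressive models with positive next-token probabilities. For $\lambda>0$, define
$$
p_i(y\mid u)\propto r_i(y\mid u)\exp\{\lambda g_i(u,y)\},\tag{2}
$$
where all $g_i(u,y)$ are independent standard Gaussians. The released vector is
$$
z=P(\ell(x)-\mu+\eta).\tag{3}
$$
Here $P$ is an orthogonal projection of rank $d\ge1$ and $\mu$ is a centering vector. Both are public and nonrandom. The noise $\eta$ is independent of everything else and may be zero.

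The source $p_0$ is now arbitrary. The attacker can query the $p_i$, draw copies of $\eta$, and sample a continuation of any prefix from $p_0$ at unit cost. The attacker is not given $r_i$, $g_i$, or $\lambda$.

### 4.2 Readable texts

Define an average model and its Brier score by
$$
\bar p(\cdot\mid u)=\frac1d\sum_{i=1}^KP_{ii}\,\mathbb E\,p_i(\cdot\mid u),\qquad b(u,y)=\|e_y-\bar p(\cdot\mid u)\|^2\in(0,2],
$$
where $e_y$ is the one-hot vector of $y$.

Fix $\varepsilon\in(0,1)$, a window length $2\le m\le n$, and $B\ge m\lambda^2$. The number $B$ will bound $\|z\|^2/d$, so it plays the role of the squared radius of the model map. For a prefix $u$ and a block $v\in\mathcal V^m$, put
$$
S(u,v)=-\log p_0(v\mid u),\qquad J(u,v)=\frac{d\lambda^2}{2B}\sum_{j=2}^m b(uv^{j-1},v_j).
$$
These are the surprisal of the block and the evidence available for it. We call $(u,v)$ *readable* if
$$
(1-\varepsilon)J(u,v)\ge S(u,v)+C_0\varepsilon^{-1}\log n,\tag{4}
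$$
where $C_0$ is an absolute constant fixed in Appendix C. A text is readable if (4) holds for each of its windows of length $m$.

**Theorem 3.** *Under (2) and (3), there is an attacker that is given $m$ and $B$, runs in time polynomial in $n$, $K$, and $V^m$, and outputs an estimate $\hat y$ of $y^{n-m+1}$ such that*
$$
\Pr\bigl(x\text{ is readable},\ \|z\|^2\le dB,\ \hat y\ne y^{n-m+1}\bigr)\le\frac{C}{\varepsilon n}
$$
*for an absolute constant $C$. If $\eta=0$, the same bound holds for recovering the whole text.*

The proof has two steps. The perturbation defines a linear test for each readable block, which works whatever the base models are. The attacker cannot compute this test, but can learn an equally good one from simulated texts.

### 4.3 Threshold in terms of the model map

**Corollary 1.** *Under (2) and (3), let the tokens be i.i.d. from a fixed $\pi$ with positive entries, and put $\gamma=1-\sum_y\pi(y)^2$. Suppose that the attacker knows $B\ge n\lambda^2\gamma$ such that $\|z\|^2\le dB$ with probability tending to one. Set $\rho=n\lambda^2\gamma/B$. If*
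$$
\rho\,d\ge2(1+\delta)H\tag{5}
$$
*for a fixed $\delta>0$, then all but the last $O(\log n)$ tokens can be recovered in time polynomial in $n$ and $K$, with probability tending to one. If $\eta=0$, the whole text can be recovered. The constant $2$ in (5) cannot be decreased.*

When the base models are close to the source and $\lambda$ is small, the perturbation contributes variance about $n\lambda^2\gamma$ to each log-likelihood. Thus $\rho$ is its share of $B$.

The base models enter (5) only through $B$. If their differences lie mostly in a known fixed subspace of small dimension, projecting that subspace away reduces $B$ and barely changes $d$. Directions that are negligible in a drawing of the map can therefore be enough to reveal the text.

## 5 Conclusion

We studied when a column of the log-likelihood matrix can be turned back into its text. For independent random models and i.i.d. tokens, efficient recovery begins at two models per nat of entropy, and we determined the exponential cost below that point. For arbitrary models with independent Gaussian logit noise, we obtained a sufficient condition with the same optimal constant.

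## Limitations

- Independence across contexts is an idealization. Theorem 3 requires it only of the perturbation, but we have not shown that trained networks contain such a component, and we report no experiments.
- Several models listed by Oyama et al. (2025a) have losses near 550 nats per text, about half of their $K=1{,}018$. Their models are strongly correlated, so this does not show that their texts are recoverable.
- Theorem 3 needs conditional samples from the source. Appendix C.5 removes this requirement from the query bound when the base models are known.
- The polynomial running times have large exponents, especially near the threshold.
- The lower bounds concern black-box queries in the setting of Section 3.1. Models with other structure may be easier to attack.

## A Related Work

**Model maps.** Later work on the log-likelihood matrix selects informative texts (Oyama et al., 2025b) and treats responses conditioned on prompts (Oyama et al., 2026). We know of no earlier analysis of recovering the texts from this matrix.

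**Recovery from scores and representations.** Whitehill (2018) and Aggarwal et al. (2021) recover hidden labels from log-loss scores by submitting specially designed predictions. Morris et al. (2023) invert text embeddings empirically. Nikolaou et al. (2025) prove exact recovery from the sequence of hidden states, a setting also studied by Słowikowski and Majewski (2026). There, each token can be checked against its own observation, whereas a log-likelihood combines all positions in one sum. Cairney-Leeming et al. (2026) establish a sharp transition for reconstruction under differential privacy. Their obstacle is a lack of information, while ours is computational.

**Decoding and tree search.** The search in Appendix B.4 adapts sequential decoding (Fano, 1963). The reduction from search to guessing a prefix follows Jacobs and Berlekamp (1967) and Arıkan (1996), and (6) below is a list form of the converse of Verdú and Han (1994). A rate of half a nat per measurement also appears in successive decoding of sparse superposition codes with equal powers and high signal-to-noise ratio (Joseph and Barron, 2014). In our setting, this rate is a barrier for every query algorithm. Addario-Berry and Maillard (2020) prove a related query threshold for optimization on Gaussian trees.

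**Learning an attack.** The assumption (2) follows the idea of smoothed analysis (Spielman and Teng, 2004). Training a reconstruction rule on simulated data is an established technique (Balle et al., 2022). Theorem 3 shows that it reaches the optimal constant here without knowledge of the base models.

## B Theory of Recovery for Independent Models

Constants in this appendix may depend on $\mathcal V,\pi,\Pi$, and $c$. We write $A(x)=\sum_t\alpha_{y_t}$. This quantity depends only on the token counts, so it takes at most $(n+1)^V$ values.

### B.1 Densities of sums

We use the local limit theorem (Gnedenko and Kolmogorov, 1954): for i.i.d. variables with a bounded density and finite variance, the density of the standardized sum converges uniformly to the standard normal density $\varphi$. In particular, a sum of $k$ copies has density at most $C/\sqrt k$ for all $k\ge1$.

We check that (1) is regular. It has a density on the simplex, and $\log p(y)$ is Lipschitz in $g$, so all its exponential moments are finite. Write $\log p(y)=-\log(1+e^{-F})$, where $F=\lambda g(y)+F'$ and $F'$ is independent of $g(y)$. The density of $\log p(y)$, at the point corresponding to $F=t$, is
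$$
(1+e^t)\,\mathbb E\bigl[\lambda^{-1}\varphi((t-F')/\lambda)\bigr]\le C_\lambda(1+\mathbb Ee^{F'})<\infty .
$$

### B.2 Proof of Proposition 1

Suppose that $x$ and $x'$ share a prefix $u$ of length $n-k$ and continue with tokens $y\ne y'$. The difference $\ell_i(x)-\ell_i(x')$ contains the term $\log\{p_i(y\mid u)/p_i(y'\mid u)\}$. This term has no atoms and is independent of the other terms, which proves injectivity.

If $k\ge2$, some token occurs at least $(k-1)/V$ times among the last $k-1$ tokens of $x'$. The difference then has density at most $C/\sqrt k$. Using the absence of atoms when $k=1$, we can choose $\delta_0$ so that, for every $k\ge1$,
$$
\Pr\bigl(|\ell_i(x)-\ell_i(x')|\le\delta_0\bigr)\le\frac1{2\sqrt k}.
$$
The failure probability is therefore at most $\sum_{k=1}^nV^k(2\sqrt k)^{-K}$. The logarithm of the summand is convex in $k$, so the largest term has $k=1$ or $k=n$. For $K\ge3n\log V/\log n$, the sum is at most $nV2^{-K}\to0$. ∎

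### B.3 Proof of Theorem 2

**Reduction to a list.** Put $t=\lfloor an\rfloor$ and write $x=Uw$ with $|U|=t$. Let the attacker make at most $T$ queries, and count its output as one more query.

Form modified models by redrawing, independently from $\Pi$, the next-token distributions at $U$ and at all its extensions. Run the attacker on the modified models with the original input $z$. The two runs agree up to and including the submission of the first query that begins with $U$. Hence success in the original run implies $U\in\mathcal U$, where $\mathcal U$ is the set of length-$t$ prefixes queried in the modified run. We have $|\mathcal U|\le T+1$.

The modified distributions at prefixes of length at least $t$ are independent of $x$, $z$, and the distributions at shorter prefixes. Condition on the modified models, on $w$, and on the attacker's randomness. Then $\mathcal U$ is a function of $z$, the prefix $U$ has the product law $\pi$, and $z$ has conditional density
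$$
f(z\mid U)=\prod_{i=1}^Kf_w\bigl(z_i-\ell_i(U)\bigr).
$$
Here $f_w$ is the density of the sum of the log-probabilities along $w$ and one coordinate of $\eta$.

For any probability density $\nu$ on $\mathbb R^K$ and any $\tau>0$,
$$
\Pr(U\in\mathcal U)\le\Pr\bigl(\pi(U)f(z\mid U)>\tau\nu(z)\bigr)+\tau(T+1).\tag{6}
$$
Indeed, the pairs $(U,z)$ with $U\in\mathcal U(z)$ and $\pi(U)f(z\mid U)\le\tau\nu(z)$ have total probability at most $\int\tau\nu(z)|\mathcal U(z)|\,dz$. Averaging shows that (6) also holds without the conditioning.

**The conditional density.** The token frequencies of $w$ converge to $\pi$ in probability. Thus $f_w$ has variance $s_w^2=n\sigma^2(1+\beta-a+o_p(1))$.

The density $f_w$ is a convolution of the noise law and $V$ i.i.d. sums, each with linearly many terms. Convolution with a probability law does not increase the supremum norm. Applying the local limit theorem to one sum at a time, we see that the standardized density $\tilde f_w$ converges uniformly to $\varphi$, in probability.

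Fix $\kappa>0$. With probability tending to one, $\log\tilde f_w\le\log(\varphi+\kappa)$, and the right side is bounded and continuous. Given $x$, the standardized values of $z_i-\ell_i(U)$ are i.i.d. with density $\tilde f_w$. Chebyshev's inequality gives
$$
K^{-1}\log f(z\mid U)\le-\log s_w+\int\varphi\log(\varphi+\kappa)+o_p(1).
$$
The integral tends to $-\frac12\log(2\pi e)$ as $\kappa\to0$. Hence
$$
\log f(z\mid U)\le-\frac K2\log\{2\pi e\,n\sigma^2(1+\beta-a)\}+o_p(n).\tag{7}
$$

**The reference density.** Let $\nu$ be the uniform mixture of $N(A\mathbf1,n\sigma^2(1+\beta)I)$ over the possible values $A$ of $A(x)$. Given $x$, the coordinates of $z$ are i.i.d. with mean $A(x)$, variance $n\sigma^2(1+\beta+o_p(1))$, and fourth central moment $O(n^2)$. Keeping only the component $A=A(x)$ and applying Chebyshev's inequality, we obtain
$$
\log\nu(z)\ge-\frac K2\log\{2\pi e\,n\sigma^2(1+\beta)\}-o_p(n).\tag{8}
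$$

Finally, $\log\pi(U)=-aH+o_p(n)$. Together with (7) and (8), this gives
$$
\log\frac{\pi(U)f(z\mid U)}{\nu(z)}\le-EH+o_p(n).
$$
With $\tau=e^{-(E-\delta/2)H}$ and $T\le e^{(E-\delta)H}$, both terms in (6) tend to zero. ∎

### B.4 Proof of the upper bounds in Theorem 1

**The search.** The attacker tries every possible value of $A(x)$, giving each the same time budget. This costs a polynomial factor, so we analyze the correct value. Define
$$
Z(uy)=\bigl(\log p_i(y\mid u)-\alpha_y\bigr)_{i=1}^K,\qquad R(u)=z-A(x)\mathbf1-\sum_{j=1}^{|u|}Z(u^j).
$$

Fix a small $\varepsilon>0$. Choose $\theta_0>0$ so that, for all $y$ and $|\theta|\le\theta_0$,
$$
\log\mathbb Ee^{\theta(\log p(y)-\alpha_y)}\le\tfrac12(1+\varepsilon)\sigma_y^2\theta^2.\tag{9}
$$
Put $N_j=\max\{n-j,\ \min(c,1)n/2\}$. For $|u|=j-1$, let $\theta(u)=R(u)/(\sigma^2N_j)$ and assign the score
$$
\Delta(uy)=\log\pi(y)+\langle\theta(u),Z(uy)\rangle-\tfrac12(1+\varepsilon)\sigma_y^2\|\theta(u)\|^2 .
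$$
If $\|\theta(u)\|_\infty>\theta_0$, set $\Delta(uy)=-\infty$ instead.

Given a threshold $D\ge0$, keep a prefix if its scores sum to at least $-D$ over every interval of positions. Explore the kept prefixes, and return a full text if its log-likelihood vector equals $z$. By Proposition 1, a returned text is almost surely correct.

**Wrong prefixes.** Condition on $x$, and let $w$ be a prefix that first differs from $x$ at its last token. For $u$ extending $w$, including $u=w$, the distributions at $u$ are independent of $z$ and of the distributions at shorter prefixes of $u$. By (9), the conditional expectation of $e^{\Delta(uy)}$ is at most $\pi(y)$.

Iterating this bound and applying Markov's inequality shows that $wv$ is kept with probability at most $e^D\pi(v)$. Thus $w$ has at most $e^D$ kept descendants at each depth, in expectation. There are at most $nV$ choices of $w$, so the expected number of kept prefixes is at most $n+1+Vn^2e^D$. With probability at least $1-1/n$, the search takes time $\mathrm{poly}(n)e^D$.

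**The true text.** Write $Z_j=Z(y^j)$ and $R_j=R(y^j)=\sum_{k>j}Z_k$. With probability tending to one, simultaneously for all $j$,
$$
\|Z_j\|^2\ge K(\sigma_{y_j}^2-\varepsilon),\qquad \|R_j\|^2\le K\sigma^2(n-j+\varepsilon n),\qquad\|R_j\|_\infty\le n^{2/3}.\tag{10}
$$
To see this, first note that $\sum_{k>j}\sigma^2_{y_k}=\sigma^2(n-j)+o_p(n)$ uniformly in $j$. Given $x$, each of the vectors $Z_j$ and $R_j/\sqrt n$ has i.i.d. coordinates with uniformly bounded moments of every fixed order. A fourth-moment bound on the averages of their squares shows that each of the first two inequalities fails with probability $O(K^{-2})$. An eighteenth-moment bound gives probability $O(n^{-3})$ per coordinate for the third. A union bound proves (10).

Substituting $R_{j-1}=Z_j+R_j$, we find that on (10), for large $n$,
$$
\Delta(y^j)\ge\frac K{2N_j}-h+X_j-C\varepsilon,
$$
where
$$
X_j=\log\pi(y_j)+h+\frac K{2N_j}\Bigl(\frac{\sigma_{y_j}^2}{\sigma^2}-1\Bigr)+I_j\frac{\langle Z_j,R_j\rangle}{\sigma^2N_j}.
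$$
Here $I_j$ indicates that $R_j$ satisfies its two bounds in (10).

The pairs $(y_j,Z_j)$ are i.i.d. Given the pairs after $j$, we have $\mathbb Ee^{-\omega X_j}\le e^{C\omega^2}$ for $0\le\omega\le1$. For the inner product, this follows from (9) after also conditioning on $y_j$. The remaining part of $X_j$ is bounded and centered, so Hoeffding's lemma applies.

Iterate this bound over an interval, take $\omega=\varepsilon/C$, and apply a union bound. With probability at least $1-1/n$, all $s<t$ satisfy
$$
\sum_{s<j\le t}X_j\ge-\varepsilon(t-s)-3C\varepsilon^{-1}\log n .
$$
Consequently, $x$ is kept with probability tending to one if we choose
$$
D=\sum_{j=1}^n\Bigl(h+C'\varepsilon-\frac K{2N_j}\Bigr)_++C'\varepsilon^{-1}\log n,
$$
for a suitable $C'$ independent of $\varepsilon$.

If $c>1$ and $\varepsilon$ is small, the sum vanishes for large $n$, so $D=O(\log n)$. If $c<1$, then
$$
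D\le H\int_0^{1-c}\Bigl(1-\frac c{1-a}\Bigr)da+C'\varepsilon n+o(n)=E(c)H+C'\varepsilon n+o(n).
$$
Taking $\varepsilon$ small proves both upper bounds. ∎

## C Theory of Recovery for Perturbed Models

Constants in Appendices C.1–C.3 are absolute. Let $\mathcal E$ denote the event $\|z\|^2\le dB$.

### C.1 Standard tools

**Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector, after centering, has sub-Gaussian norm at most $CL$.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Suppose that $X$ has independent centered coordinates whose sub-Gaussian norms are bounded by an absolute constant. For an orthogonal projection $P$ of rank $d$ and any $\tau>0$, with probability at least $1-2e^{-\tau}$,
$$
|X^\top PX-\mathbb EX^\top PX|\le C(\sqrt{d\tau}+\tau).\tag{11}
$$

**Stochastic subgradient descent** (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Let $\mathcal L$ be the expectation of a convex $G$-Lipschitz loss. Start at zero, take $M$ steps of size $M^{-1/2}$ on independent samples, and let $\hat f$ be the average iterate. For every fixed parameter $f$,
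$$
\mathbb E\mathcal L(\hat f)\le\mathcal L(f)+\frac{\|f\|^2+G^2}{2\sqrt M}.\tag{12}
$$

### C.2 A linear test for one block

Fix $u$ and $v\in\mathcal V^m$ with $p_0(uv)>0$. Abbreviate $J=J(u,v)$, $S=S(u,v)$, $u_j=uv^{j-1}$, and $b=\sum_{j=2}^mb(u_j,v_j)$. Since $b\le2m$ and $B\ge m\lambda^2$, we have $J\le d$. Define
$$
\xi_i=\sum_{j=2}^m\bigl\langle e_{v_j}-\bar p(\cdot\mid u_j),\,g_i(u_j,\cdot)\bigr\rangle,\qquad\phi(z)=\frac\lambda B\langle\xi,z\rangle-J-S.
$$
The $\xi_i$ are independent $N(0,b)$ variables.

**Lemma 1.** *Fix a text $x$ extending $u$, and take probabilities over $g$ and $\eta$.*

1. *If $x$ does not extend $uv_1$, then $\mathbb E[1_{\mathcal E}e^{\phi(z)}]\le p_0(v\mid u)$.*
2. *If $x$ extends $uv$, then for every $\tau\ge1$,*
$$
\Pr\bigl(\mathcal E,\ \phi(z)<(1-\varepsilon)J-S-C_1\tau/\varepsilon\bigr)\le7e^{-\tau}.
$$

*Proof.* In case 1, none of $u_2,\dots,u_m$ is a prefix of $x$, so $\xi$ is independent of $z$. On $\mathcal E$,
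$$
\mathbb E\bigl[e^{\lambda\langle\xi,z\rangle/B}\mid z\bigr]=e^{\lambda^2b\|z\|^2/(2B^2)}\le e^J,
$$
which proves the claim.

In case 2, let $W_i$ be $\sum_{j=2}^m\log p_i(v_j\mid u_j)$ minus its mean. Then $z=PW+z'$, where $z'$ is independent of $(\xi,W)$.

The gradient of $W_i$ with respect to $g_i(u_j,\cdot)$ is $\lambda(e_{v_j}-p_i(\cdot\mid u_j))$. Thus $W_i$ is $\sqrt{2B}$-Lipschitz. Gaussian integration by parts and independence across models give
$$
\mathbb E\langle\xi,PW\rangle=\lambda\sum_iP_{ii}\sum_{j=2}^m\bigl\langle e_{v_j}-\bar p(\cdot\mid u_j),\ e_{v_j}-\mathbb Ep_i(\cdot\mid u_j)\bigr\rangle=\lambda db.
$$

Set $\tilde\xi=\xi/\sqrt b$ and $\tilde W=W/\sqrt B$. Apply (11) to $\tilde\xi+\tilde W$, to $\tilde\xi-\tilde W$, and to $\tilde W$. By polarization and $J\le d$, with probability at least $1-6e^{-\tau}$,
$$
\frac\lambda B\langle\xi,PW\rangle=\sqrt{\frac{2J}d}\,\langle\tilde\xi,P\tilde W\rangle\ge2J-C(\sqrt{J\tau}+\tau),\qquad\|P\tilde W\|^2\le C(d+\tau).
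$$
On $\mathcal E$, the second bound gives $\|z'\|\le C\sqrt{B(d+\tau)}$.

By independence, $\langle\tilde\xi,z'\rangle\ge-\sqrt{2\tau}\|z'\|$ except with probability $e^{-\tau}$. When all these bounds hold,
$$
\frac\lambda B\langle\xi,z'\rangle=\sqrt{\frac{2J}{dB}}\,\langle\tilde\xi,z'\rangle\ge-C(\sqrt{J\tau}+\tau).
$$
Adding the two contributions gives $\phi(z)\ge J-S-C(\sqrt{J\tau}+\tau)$. The inequality $C\sqrt{J\tau}\le\varepsilon J+C^2\tau/(4\varepsilon)$ completes the proof. ∎

### C.3 Proof of Theorem 3

We take $C_0=2C_1+7$ in (4).

**The attacker.** Suppose that the prefix $u$ has been decoded and $|u|\le n-m$. The attacker simulates pairs $(x,z)$ by sampling a continuation of $u$, querying the models, and applying (3) with fresh noise $\eta$.

For each $v\in\mathcal V^m$, consider affine functions $f(z)$, parameterized by their coefficients on $(z/\sqrt{dB},1)$. With the models held fixed, define
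$$
\mathcal L_v(f)=\mathbb E\Bigl[1_{\mathcal E}\Bigl(1\{x\text{ extends }uv\}(1-f(z))_++n^2\,1\{x\text{ does not extend }uv_1\}(1+f(z))_+\Bigr)\Bigr].
$$
The loss is convex and $\sqrt2n^2$-Lipschitz. The attacker computes $\hat f_v$ by stochastic subgradient descent with
$$
\sqrt M=n^2V^m(3d^2+n^4).
$$
It then appends to $u$ the first token of a block that maximizes $\hat f_v$ at the released vector. The total time is polynomial in $n$, $K$, and $V^m$.

**Every block has moderate loss.** The constant function $-1$ has loss at most $2p_0(v\mid u)$. By (12),
$$
\mathbb E\mathcal L_v(\hat f_v)\le2p_0(v\mid u)+n^{-2}V^{-m}.\tag{13}
$$

**Readable blocks have small loss.** For readable $(u,v)$, compare with $f^*=\phi-4\log n-1$. Since $(1+f^*)_+\le n^{-4}e^\phi$, Lemma 1(1) shows that the second part of $\mathcal L_v(f^*)$ has expectation at most $n^{-2}p_0(v\mid u)$.

For the first part, apply Lemma 1(2) with $\tau=2\log n+t$, where $t\ge0$. By (4) and $7\log n\ge4\log n+2$, every $x$ extending $uv$ satisfies
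$$
\Pr\bigl(1_{\mathcal E}(1-f^*(z))_+>C_1t/\varepsilon\bigr)\le7n^{-2}e^{-t}.
$$
Integrating over $t$ and combining the two parts gives $\mathbb E\mathcal L_v(f^*)\le C\varepsilon^{-1}n^{-2}p_0(v\mid u)$.

The linear coefficient of $f^*$ can be taken to be $\sqrt{2J}P\tilde\xi$. By (4), its intercept has magnitude at most $2J$. Hence $\mathbb E\|f^*\|^2\le6d^2$. Applying (12) conditionally on the models and then averaging, we obtain
$$
\mathbb E\mathcal L_v(\hat f_v)\le C\varepsilon^{-1}n^{-2}p_0(v\mid u)+n^{-2}V^{-m}.\tag{14}
$$

**The error probability.** Consider a step run with the true prefix $u$. Given $u$ and the models, the actual pair $(x,z)$ is independent of the simulated pairs and has the same law as each of them.

If the chosen token is wrong, then either the true block has $\hat f_v(z)\le0$, or some block with a wrong first token has $\hat f_v(z)>0$. The probability that this occurs together with $\mathcal E$ and a readable true block is at most
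$$
\sum_{v:\,(u,v)\text{ readable}}\mathbb E\mathcal L_v(\hat f_v)+n^{-2}\sum_v\mathbb E\mathcal L_v(\hat f_v)\le\frac C{\varepsilon n^2},
$$
by (13) and (14). The attacker's first error occurs at a step run with the true prefix. Averaging over $u$ and summing over at most $n$ steps proves the stated bound.

**The last tokens.** If $\eta=0$, enumerate the remaining $V^{m-1}$ continuations and compare their released vectors with $z$. Two texts that separate after $u$, with tokens $y\ne y'$, have log-likelihood vectors differing by $\lambda(g_i(u,y)-g_i(u,y'))_i$ plus an independent vector. Their projections are therefore almost surely distinct. ∎

### C.4 Proof of Corollary 1

For any base models,
$$
\mathbb E[b(y^{t-1},y_t)\mid y^{t-1}]=\gamma+\|\pi-\bar p(\cdot\mid y^{t-1})\|^2\ge\gamma .
$$
Choose $\varepsilon>0$ with $(1-\varepsilon)^2(1+\delta)>1+\varepsilon$, and let $m=\lceil C_2\log n\rceil$ for a large constant $C_2$ depending on $\pi$ and $\delta$. Then $B\ge m\lambda^2$ for large $n$.

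Brier scores and token surprisals are bounded. By the Azuma–Hoeffding inequality and a union bound, with probability tending to one every window has
$$
\sum_{j=2}^mb(uv^{j-1},v_j)\ge(1-\varepsilon)\gamma m,\qquad S(u,v)\le(1+\varepsilon)hm.
$$
Condition (5) then gives $J\ge(1-\varepsilon)(1+\delta)hm$. Hence (4) holds when $C_2$ is large enough, and Theorem 3 applies with $V^m$ polynomial in $n$.

For optimality, take $r_i(\cdot\mid u)=\pi$, $P=I-\mathbf1\mathbf1^\top/K$, and $\mu=\eta=0$, with $K$ proportional to $n$. This is the ensemble (1). Centering removes $A(x)\mathbf1$, so $\|z\|^2/d=n\sigma^2(1+o_p(1))$. We may therefore take $B=(1+\delta')n\sigma^2$ for any fixed $\delta'>0$.

The expansion
$$
\log p(y)=\log\pi(y)+\lambda\langle e_y-\pi,g\rangle+O(\lambda^2\|g\|^2)
$$
shows that $\sigma^2/\lambda^2\to\gamma$ as $\lambda\to0$. Choosing first $\delta'$ and then $\lambda$ small makes $\rho\le1$ arbitrarily close to one. With $K/(2H)\to c$ slightly below one, $\rho d/H$ is then arbitrarily close to $2$, while Theorem 2 rules out polynomially many queries. ∎

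### C.5 Additional note on known base models

Suppose that the attacker also knows the base models and $\lambda$. A query then reveals $g_i(u,\cdot)$ up to an additive constant. This determines $\xi$, because the entries of $e_y-\bar p(\cdot\mid u)$ sum to zero. The attacker can therefore maximize $\phi$ over blocks directly, using at most $nV^m$ queries and no training.

By Lemma 1, on $\mathcal E$, a readable true block scores above $4\log n$ and all blocks with a wrong first token score at most $4\log n$, except with probability $O(n^{-2})$ per step. The error bound of Theorem 3 then holds for every fixed readable text. In this case $p_0$ may be any model chosen by the attacker, and the text need not be drawn from it.
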